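# Local Maxima and the Cost of Global Optimality in Graphical Modelling for Uncentered Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Kronecker-sum models learn one graph for each axis of a single data tensor. Andrew, Westhead, and Cutillo (2024) equipped them with an additive mean. They stated that the resulting likelihood has a unique maximum, which coordinate descent finds.

We show that this statement is false, and determine what can replace it in the worst case. We construct three-axis datasets of size polynomial in $k$ with $2^k$ local maxima, and prove that maximizing the likelihood is NP-hard. We then consider the unpenalized likelihood of nearly cubical three-axis datasets with $N$ entries, assuming that an optimal precision matrix exists with condition number at most $N^7$. Ordinary centering followed by one convex fit comes within $O(N^{2/3}\log N)$ of the maximum log-likelihood. Under the Exponential Time Hypothesis, no algorithm running in time $\exp(o(\log^3N))$ improves this to $N^{2/3-\delta}$, for any fixed $\delta>0$. This is sharp: we reach error $1/N$ in time $\exp(O(\log^3N))$.

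## Introduction

Suppose we measure many genes, in many patients, at many times. We would like a network for each axis, but no axis supplies independent samples. The Kronecker sum model (Kalaitzis et al. 2013; Greenewald, Zhou, and Hero 2019) treats the whole tensor $\mathcal D$ as one Gaussian observation, with a precision matrix assembled from one graph $\Psi_\ell$ per axis. If the mean is known, fitting it is a convex problem.

The mean is rarely known. Andrew, Westhead, and Cutillo (2024), henceforth AWC, showed experimentally that ignoring it can ruin the estimated graphs. They proposed giving each axis its own mean vector:

$$\mathrm{vec}[\mathcal D]\sim\mathcal N(\omega,\Omega^{-1}),\qquad \omega=\sum_\ell \mathbf 1\otimes\mu_\ell\otimes\mathbf 1,\qquad \Omega=\bigoplus_\ell\Psi_\ell=\sum_\ell I\otimes\Psi_\ell\otimes I .$$

Their algorithm starts from the least-squares mean and flip-flops between $\Omega$ and $\omega$. Their Theorem 1 states that there is only one local optimum, so that this finds the maximum likelihood estimator (MLE).

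Earlier work gives reason for caution. Maximum likelihood and least squares agree on a structured mean only under special conditions (Gehrmann and Lauritzen 2012). Seemingly unrelated regressions, which also couple a structured mean to an unknown covariance, can be multimodal (Drton and Richardson 2004). Among multi-axis models, the centered Kronecker *product* likelihood is geodesically convex (see Franks et al. 2021), while deciding separability of a covariance is NP-hard (see Song and Hero 2023). None of these results covers the model above, and we know of no published computational lower bound for it.

### Our Contributions

We first revisit the question of uniqueness.

**Problem 1.** *How many local maxima can the noncentral Kronecker-sum likelihood have?*

With three axes and $N$ entries it can have $2^{N^{\Omega(1)}}$, almost all of them suboptimal (Theorem 4). This rules out the stated guarantee, but a different algorithm might still succeed.

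**Problem 2.** *How close to the maximum can any algorithm get, and at what cost?*

In general the problem is NP-hard. For nearly cubical three-axis data whose unpenalized MLE has condition number at most $N^7$, we give matching bounds under the Exponential Time Hypothesis (Theorems 1, 2 and 5). In the worst case, the error guarantee of the *first step* of AWC's algorithm cannot be improved by any power of $N$ in time $\exp(o(\log^3N))$. In time $\exp(O(\log^3N))$, the error can be made inverse-polynomial.

### Notation

The tensor $\mathcal D$ has $K$ axes, of lengths $d_\ell\ge2$. Put $N=\prod_\ell d_\ell$, $d_{\backslash\ell}=N/d_\ell$ and $x=\mathrm{vec}[\mathcal D]$. Following AWC, $\mathbb K_v$ and $\mathbb K_M$ are the linear spaces of means and of Kronecker sums displayed above. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm. One list of numbers *dominates* another if it is entrywise at least as large after both are sorted.

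Let $\mathrm{mat}_\ell$ denote the $d_\ell\times d_{\backslash\ell}$ unfolding, and let $S_\ell=\mathrm{mat}_\ell[\mathcal D-\omega]\,\mathrm{mat}_\ell[\mathcal D-\omega]^T$. Up to a constant, twice the negative log-likelihood is

$$L(\omega,\Omega)=-\log\det\Omega+\sum_\ell\mathrm{tr}[\Psi_\ell S_\ell],\qquad \omega\in\mathbb K_v,\quad 0\prec\Omega\in\mathbb K_M .$$

Put $F(\omega)=\inf_\Omega L(\omega,\Omega)$ and $L^*=\inf F$. An *$\varepsilon$-solution* is a pair with $L\le L^*+\varepsilon$. A dataset is *$\kappa$-conditioned* if $L$ has a global minimizer $(\omega^*,\Omega^*)$ in which $\Omega^*$ has condition number at most $\kappa$.

Three is the smallest number of axes for which an unpenalized MLE can exist. For a single matrix, centering the rows makes $S_2$ singular, and $L$ is unbounded below.

All algorithms are deterministic. By the sparsification lemma, the Exponential Time Hypothesis (ETH) implies that 3-SAT with at most $\nu$ variables and $\nu$ clauses cannot be decided in time $2^{o(\nu)}$ (Impagliazzo, Paturi, and Zane 2001).

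## Estimation Method

We begin with the two guarantees that our lower bound will match. Let $\omega_{LS}$ be the orthogonal projection of $x$ onto $\mathbb K_v$. This is ordinary centering along each axis, and is the starting point of AWC's algorithm.

**Theorem 1.** *Every $\kappa$-conditioned dataset satisfies*

$$F(\omega_{LS})\le L^*+\sum_\ell d_{\backslash\ell}\big(1+2\log(\kappa d_\ell)\big).$$

**Theorem 2.** *Fix $K$. Given $\kappa$, a rational $\kappa$-conditioned dataset, and $\varepsilon\in(0,1]$, an $\varepsilon$-solution can be computed in time $\exp(O(\log^3(N\kappa/\varepsilon)))$ times a polynomial in the input length.*

The proofs are in the appendix. Both use the fact that every unfolding of a mean has rank at most two. For Theorem 1, this means that changing the mean shifts the spectrum of $S_\ell$ by at most two places.

For Theorem 2, it means that the characteristic polynomial of $S_\ell$ is governed by a $4\times4$ determinant. With $P\approx N\kappa/\varepsilon$, we find $O(\log^2P)$ quadratic polynomials in the mean such that any mean nearly agreeing with $\omega^*$ on them is nearly optimal. We guess their values and solve the resulting system. Systems of few quadratics are tractable by work of Barvinok (1993) and Grigoriev and Pasechnik (2005).

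## Global Optimality

AWC argue for uniqueness by packing the parameters into a bordered matrix, with upper-left block $\Omega$ and border $-\Omega\omega$. Their conic problem $\mathfrak B$ requires only that the border equal $\Omega'\omega'$ for *some* $\Omega'\in\mathbb K_M$ and $\omega'\in\mathbb K_v$. The requirement $\Omega'=\Omega$ is lost. Thus $\mathfrak B$ is a relaxation, and its minima do not determine those of $L$.

In fact, $L$ can imitate a family of highly nonconvex functions. Take integers $k,p\ge1$, a spacing $h\in(0,1]$, and a $kp\times kp$ matrix $0\preceq H\preceq I$. For $\xi=(\xi_1,\dots,\xi_k)\in(\mathbb R^p)^k$, define

$$M_{tj}=\frac1{1+e^{(j-t)h}},\qquad \rho_t=\frac{1+\sum_jM_{tj}|\xi_j|^2}{1+\sum_jM_{tj}},\qquad V(\xi)=\xi^TH\xi+\sum_{t=1}^k(\rho_t-1-\log\rho_t).$$

**Lemma 1.** *If every $\xi_j$ is a unit vector, then $V(\xi)=\xi^TH\xi$. In general, with $\zeta=e^{-2\pi^2/h}/(256k^4)$,*

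$$V(\xi)\ge\xi^TH\xi+\zeta\min\Big\{1,\ \max_j(|\xi_j|^2-1)^2\Big\}.$$

So $V$ vanishes exactly where the kernel of $H$ meets a product of $k$ spheres.

**Theorem 3.** *There is an absolute constant $c_0\ge1$ with the following property. Let $n\ge b\ge3$ and $m\ge1$ be integers with*

$$\eta:=c_0k^8p\Big(\frac mn+\frac1m\Big)\le1 .$$

*Then there are a rational $d_1\times d_2\times b$ dataset with $n\le d_1,d_2\le2n$, a linear map $\omega\mapsto\xi(\omega)$, and a number $L_0$, such that $\bar L=(L-L_0)/(bm)$ satisfies:*

*(a) $\bar L(\omega,\Omega)\ge\min\{V(\xi(\omega)),1\}-\eta$ everywhere.*

*(b) If $V(\xi)\le1$, then some pair with $\xi(\omega)=\xi$, $\mu_3=0$ and $\Psi_3=0$ has $\bar L\le V(\xi)+\eta$.*

*(c) The set $\{\bar L\le1\}$ is compact, and the dataset is $4Nn^{11}e^{kh}$-conditioned.*

*The entries have $O(\log n+kh)$ bits. The dataset, and $L_0$ to any fixed accuracy, can be computed in time polynomial in $n$ from polynomially many bits of $h$ and $H$.*

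We sketch the idea here and give the proof in the appendix. A small *core* with tiny entries is attached to a large isotropic *bulk*. If $C_1$ and $C_2$ are the Gram matrices of the core rows and columns, optimizing out $\Omega$ leaves approximately

$$b\,\big[d_2\log\det C_1+d_1\log\det C_2-\log\det(C_1\oplus C_2)\big]+\text{constant}.$$

We make the first term a prescribed quadratic form in $\xi$, and the second nearly constant. The third evaluates $\det(C_2+zI)$ at the eigenvalues $z$ of $C_1$. Placing these in geometric progression produces the Cauchy-type matrix $M$.

The loss $e^{-O(1/h)}$ in Lemma 1 competes with the condition number $e^{kh}$. Balancing them lets a polynomially conditioned dataset carry $k\approx\log^2N$ spheres. This use of geometric nodes comes from rational approximation (Newman 1964; Beckermann and Townsend 2017).

## Results

We apply Theorem 3 in three settings. Here $\nu$ is the size of a satisfiability instance.

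| Result | Spheres $k$ | Dimension $p$ | Spacing $h$ | Size $N$ |
|---|---|---|---|---|
| Theorem 4 | $k$ | $1$ | $1$ | $k^{O(1)}$ |
| Theorem 5(1) | $O(\nu)$ | $O(\nu)$ | $1$ | $\nu^{O(1)}$ |
| Theorem 5(2) | $O(\nu^{2/3})$ | $2^{O(\nu^{1/3})}$ | $\approx\nu^{-1/3}$ | $2^{O(\nu^{1/3})}$ |

When $p=1$ each sphere is a pair of points, and each choice of signs has its own local optimum.

**Theorem 4.** *For every $k\ge2$ there is a $d_1\times d_2\times3$ dataset, with $d_1,d_2\le k^{O(1)}$, for which the MLE exists and $L$ has at least $2^k$ local minima. At least $2^k-2$ of them have $L\ge L^*+1$.*

Both halves of the flip-flop are strictly convex, so each of these minima is a fixed point of AWC's algorithm. The proof applies to an open set of datasets, so the behavior has positive probability under every distribution in the model.

When $p$ is large, a few spheres suffice to encode $\log p$ Boolean variables. A dataset with $\log^2N$ spheres can then encode about $\log^3N$ variables.

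**Theorem 5.** *Fix $\delta\in(0,1)$, and take either $b=3$ or $b=n$. Consider finding a $bn^{1-\delta}$-solution for a $d_1\times d_2\times b$ dataset with $n\le d_1,d_2\le2n$.*

1. *This is NP-hard, even if the MLE is promised to exist.*
2. *Under ETH it cannot be done in time $\exp(o(\log^3N))$, even if the dataset is promised to be $N^7$-conditioned with $O(\log N)$-bit entries.*

For $b=n$, this excludes error $N^{2/3-\delta}$. On the same $N^7$-conditioned datasets, Theorem 1 gives error $O(N^{2/3}\log N)$, and Theorem 2 gives error $1/N$ in time $\exp(O(\log^3N))$. Hence both the accuracy exponent and the running time in part 2 are optimal.

Theorems 4 and 5(1) also hold when a lasso penalty with any fixed weights is added to $L$. They hold as well for the two-axis model fitted to three independent matrices. We verify both variants at the end of the appendix.

## Conclusion

Adding an additive mean turns a convex estimation problem into one with very many local optima, and NP-hard global optimization. For the unpenalized likelihood of nearly cubical, $N^7$-conditioned three-axis data, ETH places the cost of any polynomial improvement over ordinary centering at $\exp(\Theta(\log^3N))$.

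These are worst-case statements. They do not contradict AWC's experiments, and the algorithm of Theorem 2 is not intended for practical use. We have not treated their low-rank variant. It remains open whether the lower bound persists when the condition number is bounded by a constant.

## Appendix: Deferred Proofs

### A.1 Basic Properties of the Likelihood

**(i) Balanced factors.** We have $\lambda_{\min}(\Omega)=\sum_\ell\lambda_{\min}(\Psi_\ell)$. By moving multiples of $I$ between factors, we may assume that each $\lambda_{\min}(\Psi_\ell)$ equals $\lambda_{\min}(\Omega)/K>0$.

**(ii) Stationarity.** If $\Omega$ minimizes $L(\omega,\cdot)$, then $S_\ell$ is the partial trace of $\Omega^{-1}$ over the other axes. Consequently

$$(x-\omega)^T\Omega(x-\omega)=N,\qquad \mathrm{tr}\,\Omega^{-1}=|x-\omega|^2 .$$

If all $S_\ell\succeq\lambda I\succ0$, then (i) gives $\sum_\ell\mathrm{tr}[\Psi_\ell S_\ell]\ge\lambda\|\Omega\|$. The sublevel sets of $L(\omega,\cdot)$ are then compact, uniformly over such $\omega$. The minimizer has condition number at most $N|x-\omega|^2/\lambda$.

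**(iii) Perturbation.** Suppose all $S_\ell\succeq\lambda I$, and $\mathcal D$ moves by at most $t\sqrt\lambda$, where $t<1$. The new Gram matrices lie between $(1-t)^2S_\ell$ and $(1+t)^2S_\ell$. By (i) and a rescaling of $\Omega$, the value $F(\omega)$ changes by at most $-2N\log(1-t)$.

**(iv) Duality** (as in Dempster 1972). Let $c$ be a positive array of the same shape as $\mathcal D$. Suppose that, for each $\ell$, the spectrum of $S_\ell$ dominates the $d_\ell$ marginal sums of $c$ on axis $\ell$. Then

$$F(\omega)\ge N+\sum\log c .$$

Indeed, let $\Sigma$ have eigenvalues $c$ in the product of the suitably ordered eigenbases of the $S_\ell$. Its partial traces are $\preceq S_\ell$. By (i), $L\ge-\log\det\Omega+\mathrm{tr}[\Omega\Sigma]\ge N+\log\det\Sigma$.

### A.2 Proof of Theorem 1

Let $\lambda=\lambda_{\min}(\Omega^*)$, and fix an axis. Let $a_1\le a_2\le\cdots$ be the eigenvalues of the balanced factor $\Psi_\ell^*$. Let $s_i^*$ and $s_i$ be the decreasingly ordered eigenvalues of $S_\ell(\omega^*)$ and $S_\ell(\omega_{LS})$. The two unfoldings differ by a matrix of rank at most two, so $s_{i+2}\le s_i^*$.

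Give $\Psi_\ell$ the eigenvectors of $S_\ell(\omega_{LS})$, with eigenvalues $\lambda/d_\ell,\lambda/d_\ell,a_1,\dots,a_{d_\ell-2}$ in that order. By (ii), $\lambda|x-\omega_{LS}|^2\le\lambda|x-\omega^*|^2\le N$. Together with von Neumann's trace inequality, this gives

$$\mathrm{tr}[\Psi_\ell S_\ell(\omega_{LS})]\le d_{\backslash\ell}+\sum_ia_is_i^*\le d_{\backslash\ell}+\mathrm{tr}[\Psi_\ell^*S_\ell(\omega^*)].$$

At most $2d_{\backslash\ell}$ eigenvalues of $\bigoplus\Psi_\ell$ involve one of the two new values on axis $\ell$. Each is at least $\lambda/d_\ell$, and replaces an eigenvalue of $\Omega^*$ that is at most $\kappa\lambda$. The log-determinant therefore falls by at most $\sum_\ell2d_{\backslash\ell}\log(\kappa d_\ell)$. ∎

### A.3 Proof of Theorem 2

We use the following consequence of Grigoriev and Pasechnik (2005, Theorem 1.2 and Remark 1.3). Given $s$ rational quadratic inequalities in $v$ real variables, one can decide feasibility, and approximate a feasible point to $B$ bits. The time is $(v+s)^{O(s)}$ times a polynomial in $B$ and the input length. Their theorem concerns equations, to which inequalities reduce by adding squared slack variables.

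**Normalization.** Let $P=\lceil2N\kappa/\varepsilon\rceil$ and $\tau=P^{-C}$, for a large integer constant $C$. Exponents written $O(1)$ will not depend on $C$.

Since the MLE exists, $x\notin\mathbb K_v$. Subtracting $\omega_{LS}$ and rescaling, we may assume $x\perp\mathbb K_v$ and $1\le|x|^2\le4$. Comparing $\omega^*$ with $0$ at $\Omega^*$ gives

$$1\le|x-\omega^*|^2=|x|^2+|\omega^*|^2\le4\kappa .$$

By (ii), the spectrum of $\Omega^*$ lies in $[N/(4\kappa^2),N\kappa]$. Its balanced factors thus have spectra in $[P^{-2},P]$. Splitting $\omega^*$ into orthogonal axis effects gives parameters $\mu^*=(\mu_\ell^*)_\ell$ with $|\mu^*|^2\le P$.

**Low-rank structure.** Fix an axis. Let $X=\mathrm{mat}_\ell[\mathcal D]$ and $S^0=XX^T$. Let $\mu_{\backslash\ell}$ be the additive mean built from the other axes. Then $\mathrm{mat}_\ell[\omega]=E\tilde E^T$, where $E=[\mu_\ell\ \ \mathbf 1]$ and $\tilde E=[\mathbf 1\ \ \mu_{\backslash\ell}]$. Hence

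$$S_\ell=S^0+U\Theta U^T,\qquad U=[E\ \ X\tilde E],\qquad\Theta=\begin{bmatrix}\tilde E^T\tilde E&-I_2\\-I_2&0\end{bmatrix}.$$

The matrix $U$ has four columns and is affine in $\mu$, while $\Theta$ is quadratic in $\mu$. Stars will denote values at $\mu^*$.

**A contour.** Let $f(w)=\sum_\beta(w+\beta)^{-1}$, where $\beta$ runs over the eigenvalues of $\bigoplus_{\ell'\ne\ell}\Psi^*_{\ell'}$. By (ii), $S_\ell^*=f(\Psi_\ell^*)$.

On $[P^{-2}/4,4P]$ we have $f'\le-1/(25P^2)$. The matrices $S^0$ and $S_\ell^*$ have at most $2N$ eigenvalues in total. We can therefore choose $w_0\in[P^{-2}/4,P^{-2}/2]$ and $w_1\in[2P,4P]$ whose images under $f$ are at distance at least $\varsigma=P^{-O(1)}$ from both spectra.

Let $\mathcal C$ be the circle with diameter $[w_0,w_1]$. On it, $|f|$ and $|f'|$ are at most $P^{O(1)}$, and

$$|\mathrm{Im}f(w)|=|\mathrm{Im}\,w|\sum_\beta|w+\beta|^{-2}\ge|\mathrm{Im}\,w|\,\max\{|f'(w)|,\,1/(25P^2)\}.\tag{1}$$

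Remove arcs of length $P^{-O(1)}$ centered at $w_0$ and $w_1$, short enough to map within $\varsigma/8$ of $f(w_0)$ and $f(w_1)$. On the rest of the circle, (1) gives $|\mathrm{Im}f|\ge P^{-O(1)}$ and

$$\int\frac{|df|}{|\mathrm{Im}f|}\le\int\frac{|dw|}{|\mathrm{Im}\,w|}=O(\log P).$$

Cut it into $O(\log P)$ pieces on each of which the left integral is at most $1/10$. If the image of a piece starts at $z_1$, its length is at most $(e^{1/10}-1)|\mathrm{Im}\,z_1|\le|\mathrm{Im}\,z_1|/8$.

Thus $f(\mathcal C)$ is covered by $O(\log P)$ discs, each centered at least eight radii from both spectra. Double the radii, then round centers and radii to the grid of mesh $\tau$. The discs still cover $f(\mathcal C)$. Each has radius $\varrho\ge P^{-O(1)}$ and center $z_0$ at distance at least $2\varrho$ from both spectra, and $\varrho,|z_0|\le P^{O(1)}$.

**Probes.** The *probes* are the real and imaginary parts of the entries of $\Theta$ and of

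$$\varrho^{j+1}U^T(S^0-z_0I)^{-j-1}U,\qquad0\le j\le\log_2(1/\tau),$$

taken over all discs and axes. They are $O(\log^2P)$ rational quadratic polynomials in $\mu$. Their values and gradients are bounded by $P^{O(1)}$ when $|\mu|^2\le2P$.

*Claim. If $|\mu|^2\le2P$ and every probe at $\mu$ is within $2\tau$ of its value at $\mu^*$, then $F(\omega)\le L^*+\varepsilon/2$.*

On a disc, expand $(S^0-zI)^{-1}=\sum_j(z-z_0)^j(S^0-z_0I)^{-j-1}$. The $j$th term has norm at most $2^{-j-1}/\varrho$. It follows that the values at $\mu$ and $\mu^*$ of

$$\Delta(z)=\frac{\det(S_\ell-zI)}{\det(S^0-zI)}=\det\big(I_4+\Theta U^T(S^0-zI)^{-1}U\big)$$

differ by at most $P^{O(1)}\sqrt\tau$ on every disc. Moreover,

$$1/\Delta^*(z)=\det\big(I_4-\Theta^*U^{*T}(S_\ell^*-zI)^{-1}U^*\big)$$

is bounded by $P^{O(1)}$ there. Hence

$$R(w)=\frac{\det(S_\ell-f(w)I)}{\det(S_\ell^*-f(w)I)}\quad\text{satisfies}\quad|R-1|\le P^{O(1)}\sqrt\tau\ \text{ on }\mathcal C .$$

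In the right half-plane, $f$ is analytic and takes real values only on the real axis, where $f'<0$. The denominator of $R$ therefore has exactly $d_\ell$ zeros inside $\mathcal C$, namely the eigenvalues $a_i^*$ of $\Psi^*_\ell$. By Rouché's theorem, the numerator has $d_\ell$ zeros $a_i\in(w_0,w_1)$. So $\Psi_\ell=f^{-1}(S_\ell)$ is well defined, with eigenvalues $a_i$.

For $g$ analytic in the right half-plane, the residue theorem and integration by parts give

$$\sum_ig(a_i)-\sum_ig(a_i^*)=-\frac1{2\pi \mathrm i}\oint_{\mathcal C}g'(w)\log R(w)\,dw .$$

Taking $g(w)=wf(w)$ shows that $\mathrm{tr}[\Psi_\ell S_\ell]$ is within $P^{O(1)}\sqrt\tau$ of $\mathrm{tr}[\Psi_\ell^*S_\ell^*]$. Taking $g(w)=\log(w+\gamma)$ gives the same bound, uniformly in $\gamma>0$. Replacing the factors one at a time then shows that $\log\det\bigoplus\Psi_\ell$ is within $P^{O(1)}\sqrt\tau$ of $\log\det\Omega^*$. For large $C$ this proves the claim, with a witness satisfying $P^{-3}I\preceq\Omega\preceq P^3I$.

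**The algorithm.** Enumerate all lists of $O(\log P)$ discs per axis, and all guesses for the probe values. Use multiples of $\tau$ of magnitude at most $1/\tau$, and skip centers at which $S^0-z_0I$ is singular. There are $\exp(O(\log^3P))$ choices. For each one:

1. Seek $\mu$ with $|\mu|^2\le P$ and every probe within $\tau/2$ of its guess.
2. If one exists, approximate it to within $\tau^2$.
3. Minimize the convex function $L(\omega,\cdot)$ over $P^{-3}I\preceq\Omega\preceq P^3I$, to accuracy $\varepsilon/8$, by the ellipsoid method (Grötschel, Lovász, and Schrijver 1988).

Evaluate each candidate to accuracy $\varepsilon/8$ and return the best. For the correct discs and the nearest guesses, $\mu^*$ is feasible in step 1, so the claim applies to the output of step 2. Each choice costs $P^{O(\log^2P)}$ times a polynomial in the input length. ∎

### A.4 Proof of Lemma 1

The first statement holds because all $\rho_t=1$. For the second, take any $g_j$ proportional to $e^{-jh}$, so that $M_{tj}=g_j/(g_j+g_t)$. The inversion formula for Cauchy matrices (Schechter 1959) gives

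$$(M^{-1})_{jt}=\frac{4g_t}{g_j+g_t}\,\varpi_j\varpi_t,\qquad\varpi_j=\prod_{i\ne j}\frac{g_j+g_i}{g_j-g_i}.$$

We have

$$\log|\varpi_j|\le2\sum_{i\ge1}\log\coth\frac{ih}2\le\frac2h\int_0^\infty\log\coth\frac y2\,dy=\frac{\pi^2}{2h}.$$

Hence all entries of $M^{-1}$ have magnitude at most $4e^{\pi^2/h}$. The denominator of $\rho_t$ is at most $2k$, so

$$\max_t|\rho_t-1|\ge\frac{\max_j\big||\xi_j|^2-1\big|}{8k^2e^{\pi^2/h}} .$$

Finally, $\rho-1-\log\rho\ge\frac14\min\{1,(\rho-1)^2\}$ for all $\rho>0$. ∎

### A.5 Proof of Theorem 3

Write $\eta_0=\eta/c_0$. All implied constants in this section are absolute. For large $c_0$, the assumption $\eta\le1$ ensures that $n$ is large, $p\le m$, and $100k^2pm\le n$.

#### Construction of the Dataset

On each axis, apply a Householder reflection exchanging $\mathbf 1/\sqrt{d_\ell}$ with the first basis vector, which we index by $0$. This preserves $\mathbb K_M$ and the likelihood. It turns $\mathbb K_v$ into the space of tensors supported on the three lines $(\cdot,0,0)$, $(0,\cdot,0)$ and $(0,0,\cdot)$. We work in these coordinates until the last step.

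Let $Q$ be $H$ plus the block-diagonal matrix with $j$th block $\sum_t\frac{M_{tj}}{1+\sum_iM_{ti}}I_p$. Since $M_{jj}=1/2$, we have $\frac1{4k}I\preceq Q\preceq2kI$. Also

$$V(\xi)=V(0)+\xi^TQ\xi-\Lambda(\xi),\qquad\Lambda(\xi)=\sum_t\log\Big(1+\sum_jM_{tj}|\xi_j|^2\Big)\le k\log(1+|\xi|^2).\tag{2}$$

Set $g_j=n^{-8}e^{-jh}$ and $\lambda_0=g_k/n^2$, and define

$$Y=\mathrm{diag}(\sqrt{g_1}I_p,\dots,\sqrt{g_k}I_p),\qquad G=\tfrac nmYQ^{-1}Y,$$

$$W_1=\mathrm{diag}(g_1I_m,\dots,g_kI_m,\ G-Y^2),\qquad W_2=\lambda_0\,\mathrm{diag}(n,\ I_{kp}).$$

Note that $2Y^2\preceq G\preceq n^{-6}I$. The orders of $W_1$ and $W_2$ are $r_1=k(m+p)$ and $r_2=kp+1$. They satisfy $r_1+r_2\le4km\le n/2$ and $r_1r_2\le4k^2pm\le n$.

For $\ell=1,2$, axis $\ell$ has $r_\ell$ *core* indices, starting with $0$, followed by $n$ *bulk* indices. Let $A_\ell=[(W_\ell/2)^{1/2}\ \ 0]$, of size $r_\ell\times n$. Let $\Pi$ be the $n\times n$ cyclic shift. Let $Z$ be the $r_1\times r_2$ matrix with $Y$ in its bottom-right corner and zeros elsewhere. The slices of $\mathcal D$ along the third axis are

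$$D_0=\begin{bmatrix}Z&0\\0&I/\sqrt b\end{bmatrix},\qquad D_s=\begin{bmatrix}0&e_sA_1\Pi^s\\e_s\Pi^sA_2^T&\Pi^s/\sqrt b\end{bmatrix}\quad(1\le s<b),$$

where $e_1=1$, $e_2=-1$, and all other $e_s$ vanish.

Define $\xi(\omega)$ by letting $Y\xi$ be the entries of $-\omega$ at positions $(i,0,0)$, for $i$ among the last $kp$ core rows. Let $\omega_\xi$ have these entries and no others. At $\omega_\xi$, the core blocks of $S_1$ and $S_2$ are

$$C_1(\xi)=\mathrm{diag}(g_1I_m,\dots,g_kI_m,\ G+Y\xi\xi^TY),\qquad C_2(\xi)=W_2+[Y\xi\ \ Y]^T[Y\xi\ \ Y].$$

We will use

$$\frac{\det C_1(\xi)}{\det C_1(0)}=1+\frac mn\xi^TQ\xi,\qquad\log\frac{\det C_1(0)}{\det W_1}=-\log\det\Big(I-\frac mnQ\Big)\le\frac{4k^2pm}n.\tag{3}$$

Now let $\omega$ be arbitrary, with $\xi=\xi(\omega)$. No mean touches the bulk-by-bulk entries, and the matrices $\Pi^s$, $0\le s<b$, have disjoint supports. Therefore $S_3\succeq(n/b)I$, and the bulk blocks of $S_1$ and $S_2$ are $\succeq I$. By interlacing, each of $S_1,S_2$ has $n$ eigenvalues that are at least $1$.

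Let $T$ consist of the core columns of slice $0$ of $\mathcal D-\omega$. Then

$$S_1\succeq\mathrm{diag}(W_1,\tfrac23I)+TT^T,\qquad S_2\succeq\mathrm{diag}(C_2(\xi),\tfrac23I).\tag{4}$$

For the first bound, keep only $T$ and the bulk columns of slices $s\ge1$. For the second, keep only the last $kp$ core rows of slice $0$ and the bulk rows of slices $s\ge1$. The cross terms cancel because $e_1+e_2=0$. In particular, all $S_\ell\succeq\lambda_0I$, for every $\omega$.

#### Elimination of the Precision Matrix

For positive lists $\lambda$ and $\lambda'$, of lengths $r_1$ and $r_2$, put

$$J(\lambda,\lambda')=\sum_{i,j}\log\frac{\lambda_i\lambda'_j}{\lambda_i+\lambda'_j},\qquad\Phi(\lambda,\lambda')=n\sum_i\log\lambda_i+n\sum_j\log\lambda'_j+J(\lambda,\lambda').$$

Both increase in each entry. We apply them to matrices through their spectra. Let $L_1=N-N\log(nb)-br_1r_2$.

**Lemma 2.** *For every $\xi$, some $\Omega$ with $\Psi_3=0$ satisfies*

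$$L(\omega_\xi,\Omega)\le L_1+b\,[\Phi(C_1(\xi),C_2(\xi))+1].\tag{5}$$

*Conversely, let $\lambda,\lambda'$ have entries in $(0,n^{-2}]$. Suppose the $r_1$ smallest eigenvalues of $S_1(\omega)$ dominate $\lambda$, and the $r_2$ smallest of $S_2(\omega)$ dominate $\lambda'$. Then*

$$F(\omega)\ge L_1+b\,[\Phi(\lambda,\lambda')-O(m\eta_0)].\tag{6}$$

*Proof.* For (5), take $\Psi_\ell=nb\,\mathrm{diag}(C_\ell(\xi)^{-1},I/2)$ for $\ell=1,2$. The trace terms sum to

$$nb(r_1+r_2+n)+\tfrac{nb}2(\mathrm{tr}\,W_1+\mathrm{tr}\,W_2)\le N-br_1r_2+b.$$

Dropping the summand $nb/2$ from each core-by-bulk eigenvalue of $\Omega$ gives $-\log\det\Omega\le-N\log(nb)+b\Phi$.

For (6), put

$$a_i=\frac1n\sum_j\frac{\lambda'_j}{\lambda_i+\lambda'_j}\le\frac{r_2}n,\qquad a'_j=\frac1n\sum_i\frac{\lambda_i}{\lambda_i+\lambda'_j}\le\frac{r_1}n .$$

Define an array by

$$nb\,c_{ijs}=\begin{cases}\lambda_i\lambda'_j/(\lambda_i+\lambda'_j)&i,j\text{ core},\\ \lambda_i(1-a_i)&i\text{ core},\ j\text{ bulk},\\ \lambda'_j(1-a'_j)&i\text{ bulk},\ j\text{ core},\\ 1-n^{-2}&i,j\text{ bulk}.\end{cases}$$

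Its core marginals are exactly $\lambda$ and $\lambda'$. Its bulk marginals are at most $1$, and each slice sums to at most $n/b$. So (iv) applies.

Use $\log(1-a)\ge-a-a^2$ on $[0,1/2]$, together with $n\sum a_i+n\sum a'_j=r_1r_2$. This gives

$$F(\omega)\ge L_1+b\Big[\Phi(\lambda,\lambda')-\frac{r_1r_2(r_1+r_2)}n-2\Big].$$

The error is at most $16k^3pm^2/n+2=O(m\eta_0)$. ∎

#### Derivation of the Reduced Objective

Define

$$\Xi(\xi)=n\log\det C_1(\xi)+n\log\det C_2(\xi)+J(W_1,C_2(\xi)).$$

For $z\ge0$, a Schur complement gives

$$q(z):=\frac{\det(C_2(\xi)+zI)}{\det(C_2(0)+zI)}=1+\frac{\lambda_0+z}{n\lambda_0+z}\sum_j\frac{g_j|\xi_j|^2}{g_j+\lambda_0+z}.$$

By (3),

$$\Xi(\xi)-\Xi(0)=n\log\Big(1+\frac mn\xi^TQ\xi\Big)+(n+r_1)\log q(0)-m\sum_t\log q(g_t)-\sum_{z\in\mathrm{spec}(G-Y^2)}\log q(z).\tag{7}$$

We have $1\le q(z)\le1+|\xi|^2$ and $q(0)\le1+|\xi|^2/n$. The coefficient of $|\xi_j|^2$ in $q(g_t)$ lies between $e^{-2/n}M_{tj}$ and $M_{tj}$. Hence $\Lambda-2k/n\le\sum_t\log q(g_t)\le\Lambda$.

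Suppose $|\xi|^2\le100k^3$. The four terms of (7) are then, in order,

$$m\,\xi^TQ\xi+O(k^8m^2/n),\qquad O(k^3),\qquad-m\Lambda+O(km/n),\qquad O(k^4p).$$

By (2),

$$\Xi(\xi)-\Xi(0)=m\,[V(\xi)-V(0)+O(\eta_0)]\qquad\text{if }|\xi|^2\le100k^3.\tag{8}$$

For every $\xi$, both $V(\xi)$ and $(\Xi(\xi)-\Xi(0))/m$ are at least $\chi(|\xi|^2)$, where

$$\chi(y)=\frac nm\log\Big(1+\frac{my}{4kn}\Big)-2k\log(1+y).$$

This uses (2), (7), $V(0)\ge0$ and $p\le m$. The derivative $\chi'(y)=(4k+my/n)^{-1}-2k/(1+y)$ is nonnegative for $y\ge16k^2$. Also $\chi(100k^3)\ge12.5k^2-2k\log(101k^3)\ge2$. Thus

$$V(\xi)\ge2\quad\text{and}\quad\Xi(\xi)-\Xi(0)\ge2m\qquad\text{if }|\xi|^2\ge100k^3.\tag{9}$$

Set $L_0=L_1+b\,[\Xi(0)-mV(0)]$.

#### Proof of (b)

Since $C_1(\xi)\succeq W_1$,

$$\Phi(C_1(\xi),C_2(\xi))\le\Xi(\xi)+r_2\log\frac{\det C_1(\xi)}{\det W_1}.$$

For $|\xi|^2\le100k^3$, the last term is $O(m\eta_0)$ by (3). So (5) gives

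$$L(\omega_\xi,\Omega)\le L_1+b\,[\Xi(\xi)+O(m\eta_0)].\tag{10}$$

By (9), this covers every $\xi$ with $V(\xi)\le1$. Then (8) yields (b), with error $O(\eta_0)$. The mean $\omega_\xi$ lies in slice $0$, so in the original coordinates we can take $\mu_3=0$.

#### Proof of (a) for Small Means

Suppose $|\omega|\le1/(2n)$. Split $T$ into its core rows $T_c$ and bulk rows $T_b$, and note that $\|T_b\|\le|\omega|$. Let $\theta=3/(2n^2)$. Applying $|y+y'|^2\ge(1-\theta)|y|^2-\theta^{-1}|y'|^2$ in (4) gives

$$S_1\succeq\mathrm{diag}\big((1-\theta)\tilde C,\ \tfrac12I\big),\qquad\tilde C=W_1+T_cT_c^T .$$

Both $\tilde C$ and $C_2(\xi)$ have norm at most $n^{-2}$. So (6) applies to the spectra of $(1-\theta)\tilde C$ and $C_2(\xi)$. The factor $1-\theta$ lowers $\Phi$ by at most $2\theta r_1(n+r_2)\le3$.

The last $kp\times kp$ block of $\tilde C$ is $G+Y\xi\xi^TY$. Since $\tilde C\succeq W_1$, the Schur complement of that block is $\succeq\mathrm{diag}(g_1I_m,\dots,g_kI_m)$. Hence $\det\tilde C\ge\det C_1(\xi)$. Monotonicity of $J$ now gives $\Phi(\tilde C,C_2(\xi))\ge\Xi(\xi)$, and so

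$$F(\omega)\ge L_1+b\,[\Xi(\xi)-O(m\eta_0)].$$

With (8) and (9), this is (a), with error $O(\eta_0)$.

#### Proof of (a) for Large Means

Suppose $|\omega|>1/(2n)$. Let $\mathcal B$ be the bulk-by-bulk part of $\mathcal D$, so that $|\mathcal D-\mathcal B|^2\le n^{-5}$. Let $\sigma$ be the larger of the $(n+1)$th largest singular values of $\mathrm{mat}_1[\mathcal B-\omega]$ and $\mathrm{mat}_2[\mathcal B-\omega]$. We claim that

$$\sigma\ge\min\{1/2,\ |\omega|/7\}.$$

Assume $\sigma\le1/2$. Write $c$ for the entry of $-\omega$ at $(0,0,0)$, and $u,v,w$ for its other entries along the three lines. Some unit vector $(y_0,y)$, supported on index $0$ and the bulk of axis 2, contracts $\mathcal B-\omega$ to a matrix of norm at most $\sigma$. Explicitly,

$$\tfrac{b-1}b|y|^2+\big|y_0u+(0,y)/\sqrt b\big|^2+y_0^2|w|^2+(y_0c+\langle v_{\rm bulk},y\rangle)^2\le\sigma^2 .$$

Hence $|y|\le\sqrt{3/2}\,\sigma$ and $|y_0|\ge3/4$. It follows that $|u|\le3\sigma$ and $|w|\le2\sigma$. The same argument on axis 1 gives $|v|\le3\sigma\le3/2$. The last term then gives $|c|\le4\sigma$. So $|\omega|\le7\sigma$, as claimed.

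For $\ell=1$ or $\ell=2$, the $r_\ell$th smallest eigenvalue of $S_\ell$ is therefore at least $(1/(14n)-n^{-5/2})^2\ge1/(400n^2)$.

By (4), the $r_1$ smallest eigenvalues of $S_1$ dominate the spectrum of $W_1$. By (4) and interlacing, the $r_2$ smallest of $S_2$ dominate that of $C^-=\mathrm{diag}(\lambda_0,\ Y^2+\lambda_0I)$. This matrix is $C_2(0)$ with one eigenvalue divided by $n$. So (3) gives

$$\Phi(W_1,C^-)\ge\Xi(0)-n-2n\log n .$$

All entries of both lists are at most $n^{-6}$. In one of them, we may raise the largest entry to $1/(400n^2)$ and keep the domination. This adds at least $n\log(n^4/400)$ to $\Phi$. For large $c_0$, (6) yields

$$F(\omega)\ge L_1+b\,[\Xi(0)+3n].$$

Thus $\bar L\ge3$ at every large mean. Comparing with (10) at $\xi=0$ also gives $F(\omega)\ge F(0)+2bn$.

#### Rounding, and Proof of (c)

Undo the reflections, and take any tensor within distance $\sqrt{\lambda_0}/(4N)$ of $\mathcal D$. Entries with $O(\log n+kh)$ bits suffice. Such entries, and $L_0$, can be computed in polynomial time from the formulas above.

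By (iii), $F$ changes by at most $1$, uniformly in $\omega$. The witnesses in (b) need only be rescaled. So (a) and (b) hold with error $\eta$, once $c_0$ is large.

Large means still have $\bar L\ge2$ and $F(\omega)>F(0)+1$, and all $S_\ell\succeq(\lambda_0/2)I$. By (ii), the sets $\{\bar L\le1\}$ and $\{L\le F(0)+1\}$ are compact. A global minimizer therefore exists and has a small mean, which gives $|x-\omega^*|^2\le2n$. By (ii) again, its condition number is at most $4Nn/\lambda_0=4Nn^{11}e^{kh}$. ∎

### A.6 Proof of Theorem 4

Take $p=h=1$, $b=3$ and $H=\frac\zeta{2k}(I-\mathbf 1\mathbf 1^T/k)$. Let $m=\lceil16c_0k^9/\zeta\rceil$ and $n=m^2$. Then $n=k^{O(1)}$ and $\eta\le\zeta/(8k)$.

For $\sigma\in\{\pm1\}^k$, consider the closed region where $\sigma_j\xi_j(\omega)\ge0$ for all $j$. Since $V(\sigma)\le\zeta/2$, part (b) gives a point of this region with $\bar L\le\zeta/2+\eta$. By (c), the minimum over the region is attained.

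Where some $\xi_j=0$, Lemma 1 and (a) give $\bar L\ge\zeta-\eta>\zeta/2+\eta$. The minimizer is therefore interior, and is a local minimum of $L$. Different sign vectors give different minima.

Now let $\sigma$ have mixed signs, and take any point in its region. If some $|\xi_j^2-1|\ge1/2$, then $V\ge\zeta/4$. Otherwise two coordinates of $\xi$ differ by at least $\sqrt2$, so $\xi^TH\xi\ge\zeta/(2k)$. In both cases $\bar L\ge\zeta/(2k)-\eta$.

Since $V(\mathbf 1)=0$, the global minimum of $\bar L$ is at most $\eta$. The gap in $L$ is thus at least $3m\zeta/(4k)\ge1$. ∎

### A.7 Proof of Theorem 5

We reduce from 1-in-3-SAT, which asks for exactly one true literal in each three-literal clause. The reduction to it from 3-SAT has linear size (Schaefer 1978). So instances with at most $\nu$ variables and $\nu$ clauses are NP-hard, and under ETH cannot be decided in time $2^{o(\nu)}$.

**From clauses to integer equations.** We group variables as in Pătraşcu and Williams (2010). Fix an integer $\beta\ge1$, and put $q=2^\beta$ and $r=\lceil\nu/\beta\rceil$. Split the variables into $r$ groups of size at most $\beta$, and likewise the clauses. Encode an assignment to variable group $i$ by $a_i\in\{0,\dots,q-1\}$.

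Number the clauses of group $j$ from $0$. Let $e_c\in\{-1,0,1,2\}$ be the number of true literals in clause $c$, minus one. Reducing modulo $4$ repeatedly shows that $\sum_c4^ce_c=0$ exactly when all $e_c$ vanish. This sum has the form $\sum_if_{ij}(a_i)$, with integers $|f_{ij}(a)|\le q^2$.

**From integer equations to quadratics.** Let $y$ have coordinates $y_0$, $t_i$ and $y_{ia}$, so that its dimension is $p=1+r+rq$. Consider the $4r$ quadratic forms

$$\sum_ay_{ia}^2-y_0^2,\qquad\sum_aa\,y_{ia}^2-t_iy_0,\qquad\sum_aa^2y_{ia}^2-t_i^2,\qquad\sum_{i,a}f_{ij}(a)\,y_{ia}^2 .\tag{11}$$

Their matrices $E_1,\dots,E_{4r}$ have norm at most $q^2$. Put $k=4r+1$ and $B_j=(I+E_j/(2q^2))^{1/2}$. Define $H$ by

$$\xi^TH\xi=\frac1{4k}\sum_{j<k}|\xi_j-B_j\xi_k|^2 .$$

Since $\|B_j\|^2\le3/2$, we have $0\preceq H\preceq I$.

Suppose the instance is satisfiable. Set $y_0=1$, $t_i=a_i$ and $y_{ia}=1_{a=a_i}$, and then normalize $y$. All forms in (11) vanish. The blocks $\xi_k=y$ and $\xi_j=B_jy$ are unit vectors, so $V(\xi)=0$.

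Conversely, suppose $V(\xi)\le\gamma:=\zeta\epsilon^2$, where $\epsilon=p^{-C}$ for a large constant $C$. Exponents written $O(1)$ will not depend on $C$. Put $y=\xi_k$. By Lemma 1,

$$\big||\xi_j|^2-1\big|\le\epsilon\quad(j\le k),\qquad|\xi_j-B_jy|\le2\sqrt k\,\epsilon\quad(j<k).$$

Since $y^TE_jy=2q^2(|B_jy|^2-|y|^2)$, every form in (11) has magnitude at most $p^{O(1)}\epsilon$.

The first and third families give $1/2\le|y|^2\le p^{O(1)}(y_0^2+\epsilon)$, so $y_0^2\ge p^{-O(1)}$. Rescale to $y_0=1$. The forms still have magnitude at most $p^{O(1)}\epsilon$, and now $|t_i|\le2q$. Combining the first three families with coefficients $t_i^2,-2t_i,1$ gives

$$\sum_a(a-t_i)^2y_{ia}^2\le p^{O(1)}\epsilon .$$

Let $a_i$ be an element of $\{0,\dots,q-1\}$ nearest to $t_i$. Every other $a$ has $|a-t_i|\ge1/2$. So $(y_{ia}^2)_a$ is within $p^{O(1)}\epsilon$ of the indicator of $a_i$. By the fourth family, each integer $\sum_if_{ij}(a_i)$ has magnitude at most $p^{O(1)}\epsilon<1$, and so vanishes. The instance is therefore satisfiable.

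**From quadratics to data.** Choose

$$n\ge(16c_0k^8p/\gamma)^{2/\delta},\qquad m=\lceil n^{1-\delta/2}\rceil .$$

Then $\eta\le\gamma/4$ and $bn^{1-\delta}\le bm\gamma/16$. Apply Theorem 3. If the instance is satisfiable, every $bn^{1-\delta}$-solution has $\bar L\le5\gamma/16$. If it is not, every pair has $\bar L\ge3\gamma/4$. As $bm\gamma\ge48$, evaluating $L-L_0$ to within $1$ at the returned pair decides the instance.

For part 1, take $\beta=h=1$. Then $k,p=O(\nu)$, and we may take $n=\nu^{O(1)}$. The reduction runs in polynomial time.

For part 2, take $\beta=\lceil\nu^{1/3}\rceil$ and $h=1/\beta$. Then $k=O(\beta^2)$, and $p$, $1/\gamma$ and $e^{kh}$ are all $2^{O(\beta)}$. We may take $n=2^{\Theta(\beta)}$ with $n\ge4e^{kh}$. The entries have $O(\log N)$ bits, and the condition number is at most $Nn^{12}\le N^7$. Since $\log^3N=O(\nu)$, an algorithm running in time $\exp(o(\log^3N))$ would decide the instance in time $2^{o(\nu)}$. ∎

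### A.8 Penalties and Replicated Matrices

The proofs of Theorems 4 and 5(1) need only (a), (b) and compactness of the relevant sublevel sets. We check these in the two variants.

**Lasso penalties.** A lasso penalty is continuous and nonnegative, so it preserves (a) and compactness. Multiplying the data by $t$ shifts $L$ by a constant and divides the corresponding precision matrices by $t^2$. The witnesses in (5) have norm at most $2nb/\lambda_0$. Hence some $t$ with $O(\log n+kh)$ bits makes their penalty at most $1$. This preserves (b), after doubling $c_0$.

**Three independent matrices.** The two-axis model for three independent observations is the closed submodel $\mu_3=0$, $\Psi_3=0$ of the case $b=3$. Restriction preserves (a) and compactness, and the witnesses in (b) already lie in this submodel. ∎
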